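# Curriculum Samplers Give Optimal Regret for Repeated Prophet Inequalities under Prefix and Winner Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent line of work studies how to learn an optimal stopping rule for $n$ unknown independent distributions by playing $T$ rounds. The regret is always $\Omega(\sqrt T)$, but all known upper bounds of this order under partial feedback grow with $n$. This paper determines the minimax regret, up to absolute constants, in two feedback models. When the learner sees all values up to its stopping time, we prove that it is $\Theta(\sqrt T)$ for every $n\ge2$. This improves the $O(\sqrt T\log^2(nT))$ bound of Wang (2026) and answers the question, posed there, of whether any dependence on $n$ is necessary. When the learner sees *only the index and value it accepted*, we prove an $O(\sqrt T+\log^5 n)$ bound. This improves the $O(n^3\sqrt T\log T)$ bound of Gatmiry et al. (2024) and is optimal whenever $T\ge\log^{10}n$. Both results come from one curriculum, in which the solution of a coarser problem is used to collect data for a finer one.

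## 1 Introduction

Stochastic optimization problems with unknown input distributions are increasingly studied as online learning problems. The basic example is the prophet inequality. Independent values arrive in a fixed order, and one of them may be accepted at the moment it arrives. A learner plays this game $T$ times and is compared with the best stopping rule for the true distributions.

The difficulty is that stopping determines the data as well as the reward. A box behind the stopping time is not observed. If only the accepted value is reported, then the boxes before the stopping time are censored too.

With complete samples, the number of boxes does not affect the sample complexity (Jin et al., 2024). It has been open whether the same holds for regret under partial feedback.

We approach this question with an idea from the analysis of curriculum learning by Zhou et al. (2023). They show that a policy trained on an easy task helps mainly as a *sampler*, and that its quality is measured by a ratio $\kappa$ of visitation probabilities. For the Best Choice Problem they compute $\kappa$ from products of rejection probabilities. In particular, a sampler that waits too long has constant $\kappa$. We build deliberately patient samplers from coarse solutions and account for the regret they spend per arrival at a box.

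**Main contributions.**

- **Optimal regret under prefix feedback.** We give a polynomial-time algorithm with regret $O(\sqrt T)$, with no logarithmic factor and no dependence on $n$. This settles the open problem of Wang (2026).
- **Optimal regret when only the winner is observed.** The same framework has regret $O(\sqrt T+\log^5 n)$ without seeing any rejected value. Under the standing assumption $T\ge n$ of Gatmiry et al. (2024), the minimax regret in this model is therefore $\Theta(\sqrt T)$. To our knowledge, all earlier $\sqrt T$-type bounds for this model are polynomial in $n$.
- **A curriculum with constant distribution shift.** We define the *price* of reaching a box and group the boxes by price. A sampler of accuracy $\varepsilon$ can then be turned into one of accuracy $\varepsilon/4$ with leading regret $O(1/\varepsilon)$.

## 2 Related Works

**Prophet inequalities from samples.** The classical theory assumes known distributions (Krengel and Sucheston, 1977; Samuel-Cahn, 1984). Guo et al. (2021) learn an $\varepsilon$-optimal rule from $\widetilde O(n/\varepsilon^2)$ complete samples, and Jin et al. (2024) remove the factor $n$. We borrow two observations from the latter. The error of backward induction is governed by partial sums of one-step errors, and the variance of these sums is bounded by the total value.

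**Repeated prophet inequalities.** Gatmiry et al. (2024) introduced the problem with three feedback models. They proved an $\Omega(\sqrt T)$ lower bound and an $O(n^3\sqrt T\log T)$ upper bound for all three, noting that they did not optimize the power of $n$. For prefix feedback, Agarwal et al. (2024) obtained $\widetilde O(n\sqrt T)$ and Liu et al. (2025) obtained $\widetilde O(\sqrt{nT})$. Hu and Ghuge (2026) and Zhuo and Nagarajan (2026) extend the latter rate to strongly monotone problems.

The closest work is Wang (2026), which proves $O(\sqrt T[1+\log(nT)]^2)$ under prefix feedback. Exploring in phases, with policies computed by backward induction with a bonus for reaching a box, is due to that paper. It merges these policies into a mixture that loses a logarithm in coverage, and its estimator uses the rejected values. Our price-dependent sample sizes, our concentration bound and our treatment of censored values are different.

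**Curriculum learning and roll-in policies.** Learning from the states reached by another policy goes back to Kakade and Langford (2002) and Bagnell et al. (2003). We follow the fixed-sampler curriculum of Zhou et al. (2023), which rolls in with the solution of an easier task and then takes exploratory actions. That paper studies the convergence of policy optimization and does not consider regret.

**Removing logarithms.** We relax the confidence level as the accuracy approaches $T^{-1/2}$, as in Audibert and Bubeck (2009) and Auer and Ortner (2010). We limit the damage of a failure by monitoring the collected reward, in the spirit of conservative bandits (Wu et al., 2016).

## 3 Motivating Feedback Models

Consider a seller who offers one item each day to $n$ buyers in a fixed order and wants to maximize welfare. Thresholds are posted prices. We study models (a) and (b) of Gatmiry et al. (2024).

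### 3.1 Prefix feedback

The learner sees every value up to and including the accepted one. Raising a threshold can only add information, so the task is to reach late boxes often enough at low regret.

### 3.2 Winner feedback

The learner sees the index and value of the accepted box, or that nothing was accepted. This models a seller who learns nothing more about buyers who decline. A high threshold now hides the value of its box, while a low threshold tends to end the round. Collecting even one complete sample can take $n$ rounds.

## 4 Problem Setup

**Notations.** We write $[n]=\{1,\dots,n\}$ and $y^+=\max\{y,0\}$. Intervals of boxes are intervals of integers. All constants hidden in $O(\cdot)$ are absolute.

### 4.1 Repeated prophet inequality

There are $n\ge2$ independent values $X_1,\dots,X_n\in[0,1]$ with arbitrary unknown distributions, drawn afresh in each round. A policy $\theta\in\mathbb R^n$ accepts the first $i$ with $X_i>\theta_i$ and earns $X_i$. It earns $0$ if there is no such $i$. Forcing acceptance of the last box, as Wang (2026) does, only adds reward and information and leaves the benchmark unchanged.

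Let $V_i(\theta)$ be the expected reward of $\theta$ started at box $i$. The optimal values satisfy $V^\star_{n+1}=0$ and $V^\star_i=\mathbb E\max\{X_i,V^\star_{i+1}\}$. They are attained by $\theta^\star_i=V^\star_{i+1}$. Put $\Delta_i(\theta)=V^\star_i-V_i(\theta)$.

The *cost* of a sequence of rounds is the sum of $\Delta_1$ over the policies played. The regret $R_T$ is the expected cost of the $T$ rounds.

### 4.2 Algorithm components

**Definition 1 (Visitation Probability).** For $i\le s$, let $d_{i,s}(\theta)=\prod_{l=i}^{s-1}\mathbb P(X_l\le\theta_l)$. For $s<i$, let $d_{i,s}(\theta)=0$.

**Definition 2 (Price).** The price of box $s\in[n]$ at accuracy $\varepsilon$ is
$$p_\varepsilon(s)=\inf_{\theta:\ d_{1,s}(\theta)>0}\frac{\Delta_1(\theta)+\varepsilon}{d_{1,s}(\theta)}.$$

This is the least regret per arrival at $s$ when each round carries an extra charge $\varepsilon$.

**Definition 3 ($\varepsilon$-Sampler).** Let $\varepsilon\in\{1,\frac14,\frac1{16},\dots\}$, $J=\log_2(4/\varepsilon)$ and $c_j=2^j\varepsilon$. An $\varepsilon$-sampler consists of numbers $\bar V_1,\dots,\bar V_n$, a partition of $[n]$ into consecutive, possibly empty segments $I_0,\dots,I_J$, and a policy $\theta^j$ for each nonempty $I_j=[a_j,b_j]$, such that:

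- **(S1)** $p_\varepsilon(i)\ge c_j/4$ for $i\in I_j$;
- **(S2)** $\Delta_1(\theta^j)+\varepsilon\le4c_j\,d_{1,b_j}(\theta^j)$;
- **(S3)** $|\bar V_i-V^\star_i|\le c_j$ for $i\in I_j$, and $\theta^j_i\le V^\star_{i+1}+2c_j$ for $a_j\le i<b_j$.

The choice $I_0=[n]$, $\theta^0\equiv1$, $\bar V\equiv0$ is a $1$-sampler for every instance.

**Remark 1.** If $\Delta_1(\theta)\le\varepsilon$ and $i\in I_j$, then (S1) and (S2) give $d_{1,i}(\theta)/d_{1,i}(\theta^j)\le32$. So on its own segment, $\theta^j$ has a constant visitation ratio against every $\varepsilon$-optimal policy. This is the quantity that determines $\kappa$ in Zhou et al. (2023).

Write $c(i)=c_j$ for $i\in I_j$. A sampler defines *floors* $f_i$ and *cutoffs* $h_i$:
$$f_i=\begin{cases}\bar V_{i+1}-2c(i+1),&i<n,\\0,&i=n,\end{cases}\qquad h_i=\begin{cases}\theta^j_i,&a_j\le i<b_j,\\ \min\{\theta^j_i,f_i\},&i=b_j.\end{cases}$$
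A threshold $x_i$ is *admissible* if $\min\{f_i,h_i\}\le x_i\le h_i$.

## 5 Learning Procedure

We first describe how a sampler collects data and then give the curriculum. For a failure probability $\rho\in(0,1]$, set
$$\delta_j=\frac{c_j}{512(j+1)^2},\quad \eta_j=\frac{\delta_j}{24},\quad N_j=\left\lceil\frac2{\eta_j^2}\ln\frac{3\cdot2^{j+1}}\rho\right\rceil,\quad m_j=\left\lceil\frac{150c_j^2}{\delta_j^2}\ln(nT)\right\rceil.$$

**Probes.** A probe is given an interval $[a,e]\subseteq I_j$ and admissible thresholds on it. It plays these thresholds on $[a,e]$ and $\theta^j$ elsewhere, repeating until a round reaches $a$. It returns what that round reveals inside $[a,e]$ and discards everything else. By independence, the values it encounters in $[a,e]$ are fresh draws.

**Sweeps.** A sweep of $I_j$ probes $[a_j,b_j]$ with the thresholds $h_i$. Whenever a probe stops at $i<b_j$, the sweep continues with a probe of $[i+1,b_j]$. Each box is inspected once, so a sweep yields independent variables
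$$Y_i=X_i\quad\text{(prefix feedback)},\qquad Y_i=X_i\mathbf 1\{X_i>h_i\}\quad\text{(winner feedback)}.$$
Let $G_i(v)=\mathbb E(Y_i-v)^+$, and let $\widehat G_i(v)$ be the average of $(Y_i-v)^+$ over $N_j$ sweeps.

**Backward induction.** Algorithm 1 estimates the optimal values when reaching box $s$ pays a bonus $z\ge0$. Under winner feedback, sweeps miss the values between the continuation value and the cutoff. The term $\widehat W_i$ accounts for them.

> **Algorithm 1: Solve$(s,z)$.**
>
> Set $u_{n+1}=0$. For $i=n,\dots,1$, with $i\in I_j$ and $v=u_{i+1}$:
>
> 1. Under prefix feedback, set $\widehat W_i=0$.
> 2. Under winner feedback, set $x_i=\min\{h_i,v+\delta_j\}$ if $v\ge f_i$, and $x_i=h_i$ otherwise. Let $\widehat W_i$ be the average of $(X-v)\mathbf 1\{x_i<X\le h_i\}$ over $m_j$ fresh copies $X$ of $X_i$.
> 3. Set $\widehat g_i=\widehat G_i(v)+\widehat W_i$ and $u_i=v+\widehat g_i+z\mathbf 1\{i=s\}$.
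>
> Return $u$ and the greedy policy $\theta^u$, where $\theta^u_i=u_{i+1}$.

**Remark 2.** Performing line 2 box by box would take $\Omega(n)$ probes. However, it needs only the copies that exceed $x_i$, and their expected number is small. Lemma 9 finds them by bisection and reproduces the law of Algorithm 1 exactly.

**Curriculum learning.** Algorithm 2 locates the new segments by testing which bonuses are worth pursuing.

> **Algorithm 2: One curriculum step.** Input: an $\varepsilon$-sampler and $\rho$.
>
> 1. Run $N_j$ sweeps of each nonempty $I_j$. All calls to Solve below share these sweeps.
> 2. Let $(\bar V',\widehat\theta)$ be the output of Solve$(1,0)$.
> 3. Put $\varepsilon'=\varepsilon/4$, $J'=J+2$, $c'_j=2^j\varepsilon'$ and $b'_{-1}=0$. A tested box $s$ *passes* level $j$ if its call to Solve$(s,c'_j)$ returns $u_1\ge\bar V'_1+\varepsilon'/2$. Otherwise it *fails*.
> 4. For $j=0,\dots,J'-1$, treat $b'_{j-1}$ as passing and $n+1$ as failing. Bisect between them to find a passing $b'_j$ with $b'_j+1$ failing. If $b'_j>b'_{j-1}$, let $\theta'^j$ be the greedy policy from the test of $b'_j$.
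> 5. Put $b'_{J'}=n$ and $\theta'^{J'}\equiv1$.
>
> Return $\widehat\theta$ and the sampler with values $\bar V'$, segments $I'_j=(b'_{j-1},b'_j]$ and policies $\theta'^j$.

The bisection keeps a passing left end and a failing right end, so the tests need not be monotone.

> **Algorithm 3: Guarded curriculum.** Input: $T\ge16$.
>
> 1. Put $K=\lfloor\log_4\sqrt T\rfloor$, $\varepsilon_k=4^{-k}$ and $\sigma_k=\varepsilon_k\sqrt T$. Start with the $1$-sampler above.
> 2. In stage $k=1,\dots,K$, run Algorithm 2 on the current sampler with $\rho=\sigma_k^{-2}$. Record its outputs $\bar V'_1$ and $\widehat\theta$ as $\widehat V^{(k)}$ and $\widehat\theta^{(k)}$. After stage $K$, play $\widehat\theta^{(K)}$.
> 3. Once stage $k$ has ended, *alarm $k$* rings after round $t$ if the total reward so far is less than $t\widehat V^{(k)}-3T\varepsilon_k$.
> 4. After the first alarm, abandon the stages. From then on, play $\widehat\theta^{(k)}$ for the smallest $k$ whose alarm has rung so far. Halt after $T$ rounds.

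The running time is polynomial in $n$ and $T$.

## 6 Performance Analysis

We state the regret bound first, and then the guarantee for one curriculum step from which it follows.

### 6.1 Minimax regret

**Theorem 4.** *For all $n\ge2$, $T\ge16$ and all distributions on $[0,1]$, Algorithm 3 satisfies*
$$R_T=O(\sqrt T)\ \text{ under prefix feedback},\qquad R_T=O(\sqrt T+\log^5n)\ \text{ under winner feedback}.$$
*In both models, every algorithm has $R_T\ge\sqrt T/32$ on some instance.*

The proof is in Appendix A. The lower bound is due to Gatmiry et al. (2024), up to its constant.

**Remark 3.** ① The lower bound holds even if all $n$ values are revealed after each round. So prefix feedback costs only a constant factor, and so does winner feedback when $T\ge\log^{10}n$. ② For winner feedback with $T<\log^{10}n$, our bounds need not match, and we do not know whether the additive term is necessary. ③ The constants are large and have not been optimized.

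### 6.2 One curriculum step

Let $\Gamma=0$ under prefix feedback and $\Gamma=\log^4(nT)\log^{12}T$ under winner feedback.

**Theorem 5.** *Let $T\ge16$ and $\varepsilon\ge4/\sqrt T$. Given an $\varepsilon$-sampler and no limit on the number of rounds, Algorithm 2 terminates almost surely and has expected cost*
$$O\!\left(\frac{\ln(2/\rho)}\varepsilon+\Gamma\right).$$
*With probability at least $1-\rho-1/T$, it returns an $\varepsilon/4$-sampler, and moreover $|\bar V'_1-V^\star_1|\le\varepsilon/4$ and $\Delta_1(\widehat\theta)\le\varepsilon/4$.*

The proof is in Appendix B. Two features explain the bound.

**Expensive boxes need few samples.** A segment of price $c_j$ is estimated to accuracy about $c_j/(j+1)^2$. This costs $\mathrm{poly}(j+1)/c_j$, which sums over $j$ to $O(1/\varepsilon)$. The errors relative to the prices are also summable, so the number of segments does not appear.

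**Censored values lie in a narrow window.** The relevant values missed by a sweep exceed the continuation value by $O(c_j)$. Polylogarithmically many copies suffice to estimate their contribution. Finding them takes about $1/c_j$ probes, up to logarithms, and each probe costs $O(c_j)$. Censoring therefore adds only a lower-order term.

## 7 Conclusion

The minimax regret of the repeated prophet inequality is $\Theta(\sqrt T)$ under prefix feedback for every $n\ge2$, and under winner feedback whenever $T\ge\log^{10}n$. The algorithm uses coarse solutions as samplers and matches the accuracy at each box to the price of reaching it. It remains open whether the additive term can be removed, and whether the approach extends to accepting several values.

## A Proof of the Main Theorem

**Upper bounds.** Let $D_t$ be $tV^\star_1$ minus the total reward after $t$ rounds, so that $R_T=\mathbb ED_T$. Then $D_t$ equals the cost so far plus a martingale $M_t$ whose increments have conditional variance at most $1/4$.

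Couple Algorithm 3 with a run of the stages that has no alarms and no round limit. The two agree during the stages until the first alarm or round $T$. Say that a stage of this second run *succeeds* if it terminates and its output satisfies the conclusions of Theorem 5.

Fix $k\in[K]$ and put $B=T\varepsilon_k=\sigma_k\sqrt T\ge1$. Consider three bad events.

1. *Some stage $r\le k$ does not succeed.* Since $\sigma_r=4^{k-r}\sigma_k$ and $\sigma_r^2\le T$, this has probability at most $\sum_{r\le k}2\sigma_r^{-2}\le3\sigma_k^{-2}$.
2. *Stages $1,\dots,k$ succeed but together cost more than $B/2$.* Count the cost of stage $r$ only when all earlier stages succeed. By Theorem 5, the expected total is $O(\ln(2\sigma_k)/\varepsilon_k+K\Gamma)$. Markov's inequality bounds the probability by $O(\ln(2\sigma_k)/\sigma_k^2+K\Gamma/B)$.
3. *$\max_{t\le T}|M_t|>B/2$.* By the maximal inequality for square-integrable martingales, this has probability at most $T/B^2=\sigma_k^{-2}$.

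We claim that $D_T\le7B$ when none of them occurs. For $r\le k$ we have $|\widehat V^{(r)}-V^\star_1|\le\varepsilon_r$. So after stage $r$, alarm $r$ rings only if $D_t>2T\varepsilon_r$, and it must ring if $D_t>4T\varepsilon_r$. In particular, an alarm $r<k$ requires $D_t>8B$.

During stages $1,\dots,k$ we have $D_t\le B$, so no alarm rings. If round $T$ arrives during these stages, the claim holds. Otherwise $D_t\le4B$ until alarm $k$ first rings, and $D_t\le4B+1\le5B$ at that time. From then on, as long as no smaller alarm rings, the policy is $\widehat\theta^{(k)}$. The further cost is at most $B$, and $M_t$ changes by at most $B$. Hence $D_t\le7B$, and no smaller alarm ever rings. This proves the claim.

Since $D_T\le T\le 7T\varepsilon_0$ and $1\le\sigma_K<4$,
$$R_T\le7T\varepsilon_K+\sum_{k=1}^K7T\varepsilon_{k-1}\,\mathbb P(D_T>7T\varepsilon_k)=O\!\left(\sqrt T+\sqrt T\sum_{k=1}^K\frac{\ln(2\sigma_k)}{\sigma_k}+K^2\Gamma\right).$$
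The $\sigma_k$ form a geometric sequence bounded below by $1$, so $R_T=O(\sqrt T+K^2\Gamma)$. Under prefix feedback $\Gamma=0$. Under winner feedback, Young's inequality gives
$$K^2\Gamma=O(\log^4(nT)\log^{14}T)=O(\log^5n+\log^{70}T)=O(\log^5n+\sqrt T).$$

**Lower bound.** Let $\alpha=1/(8\sqrt T)$. Take $X_1=1/2$, $X_2\sim\mathrm{Bernoulli}(1/2\pm\alpha)$ and all other values $0$. The wrong decision at box $1$ costs at least $\alpha$. The divergence between $T$ complete samples under the two signs is at most $16\alpha^2T=1/4$. By Pinsker's inequality, in every round the two error probabilities sum to at least $1/2$. One sign therefore has regret at least $\alpha T/4=\sqrt T/32$. ∎

## B Results for One Curriculum Step

We prove Theorem 5 using the lemmas of Appendix C.

**Cost.** Every probe terminates almost surely by Lemma 7(c), and there are finitely many probes. By the same lemma, a sweep of $I_j$ uses at most $j+4$ probes in expectation. By Lemma 8, the sweeps have expected cost at most
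$$\sum_j55c_j(j+4)N_j=O\!\left(\frac{\ln(2/\rho)}\varepsilon\sum_{j\ge0}\frac{(j+1)^6}{2^j}\right)=O\!\left(\frac{\ln(2/\rho)}\varepsilon\right).$$
Under prefix feedback, Solve plays no rounds. Under winner feedback, there are $O(\log T\log n)$ calls and $O(\log T)$ segments. By Lemma 9, the calls have total expected cost $O(\Gamma)$.

**Correctness.** Work on the event of Lemma 11, and write $p'=p_{\varepsilon'}$. We use (3) and (4) from Lemma 12, together with $p'(1)=\varepsilon'$.

For Solve$(1,0)$, inequality (3) with $\theta=\theta^\star$ and inequality (4) give
$$|\bar V'_i-V^\star_i|\le p'(i)/8,\qquad \tfrac78\Delta_1(\widehat\theta)\le\varepsilon'/4.$$
This proves the last two claims of the theorem. It remains to check Definition 3 for each nonempty $I'_j$.

*(S2).* If $s$ passes level $j$, then $u_1\ge V^\star_1+3\varepsilon'/8$. By (4),
$$c'_j\,d_{1,s}(\theta^u)\ge\tfrac78\Delta_1(\theta^u)+\varepsilon'/4.$$
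Taking $s=b'_j$ gives (S2) for $j<J'$. For $j=J'$, (S2) holds because $c'_{J'}=4$ and the policy never stops. As a consequence, $p'(i)\le p'(b'_j)\le4c'_j$ on $I'_j$.

*(S1).* If $s$ fails level $j$, then $u_1<V^\star_1+5\varepsilon'/8$. By (3), every $\theta$ satisfies
$$c'_j\,d_{1,s}(\theta)\le\tfrac98\Delta_1(\theta)+\tfrac34\varepsilon'\le2(\Delta_1(\theta)+\varepsilon').$$
Thus $p'(s)\ge c'_j/2$. If $j\ge1$ and $I'_j$ is nonempty, its first box was tested and failed level $j-1$. By monotonicity, $p'\ge c'_j/4$ on $I'_j$. On $I'_0$ we have $p'\ge\varepsilon'=c'_0$.

*(S3).* On $I'_j$ we have $|\bar V'_i-V^\star_i|\le p'(i)/8\le c'_j$. If $j<J'$ and $i,i+1\in I'_j$, then (4) gives
$$\theta'^j_i=u_{i+1}\le V^\star_{i+1}+c'_j+p'(i+1)/8\le V^\star_{i+1}+2c'_j.$$
For $j=J'$ the threshold bound is trivial. ∎

## C Technical Details and Lemmas

Throughout this appendix the input is an $\varepsilon$-sampler, with $T\ge 16$ and $\varepsilon\ge4/\sqrt T$.

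### C.1 Prices

**Lemma 6 (Performance Difference).** *We have $\Delta_i(\theta)=\sum_{l\ge i}d_{i,l}(\theta)\lambda_l(\theta_l)$, where*
$$\lambda_l(x)=\mathbb E\big[(X_l-V^\star_{l+1})\mathbf 1\{V^\star_{l+1}<X_l\le x\}\big]+\mathbb E\big[(V^\star_{l+1}-X_l)\mathbf 1\{x<X_l\le V^\star_{l+1}\}\big].$$

*Proof.* Subtracting the recursions for $V^\star_i$ and $V_i(\theta)$ gives $\Delta_i(\theta)=\lambda_i(\theta_i)+\mathbb P(X_i\le\theta_i)\Delta_{i+1}(\theta)$. Iterate. ∎

**Lemma 7 (Properties of Prices).**

*(a) The function $p_\varepsilon$ is nondecreasing, $p_\varepsilon(1)=\varepsilon$, and $p_{\varepsilon/4}\le p_\varepsilon\le4p_{\varepsilon/4}$.*

*(b) For $i\le s\le n$ and every $\theta$, we have $p_\varepsilon(s)\,d_{i,s}(\theta)\le p_\varepsilon(i)+\Delta_i(\theta)$.*

*(c) For $i<n$, we have $c(i+1)\le V^\star_{i+1}-f_i\le3c(i+1)$. For $i\in I_j$,*
$$p_\varepsilon(i)\le4c_j,\qquad d_{1,i}(\theta^j)\ge2^{-j-2},\qquad h_i-f_i\le5c_j,\qquad\sum_{l\in I_j}\mathbb P(X_l>h_l)\le j+3.$$

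*Proof.* Part (a) is immediate from Definition 2.

For (b), take any $\theta'$ with $d=d_{1,i}(\theta')>0$. Follow $\theta'$ before box $i$ and $\theta$ from box $i$ on. This policy reaches $s$ with probability $d\cdot d_{i,s}(\theta)$. By Lemma 6, its gap is at most $\Delta_1(\theta')+d\,\Delta_i(\theta)$. Hence
$$p_\varepsilon(s)\,d\,d_{i,s}(\theta)\le\Delta_1(\theta')+\varepsilon+d\,\Delta_i(\theta).$$
Divide by $d$ and take the infimum over $\theta'$.

In (c), the bounds involving $f_i$ follow from (S3) and $h_{b_j}\le f_{b_j}$. The bounds on $p_\varepsilon(i)$ and $d_{1,i}$ follow from (S2) and monotonicity. Finally, $\sum_{l<b_j}\mathbb P(X_l>\theta^j_l)\le-\ln d_{1,b_j}(\theta^j)\le j+2$, and box $b_j$ adds at most $1$. ∎

### C.2 The cost of sampling

**Lemma 8 (Probe Cost).** *Conditionally on the past, a probe in $I_j$ has expected cost at most $55c_j$.*

*Proof.* Let $\theta$ be the policy of a probe of $[a,e]$, and let $d=d_{1,a}(\theta)=d_{1,a}(\theta^j)$. The expected number of rounds is $1/d$, so it suffices to show $\Delta_1(\theta)\le55c_jd$.

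We have $\theta\le\theta^j$ coordinatewise. Call $l$ *low* if $\theta_l<\min\{\theta^j_l,V^\star_{l+1}\}$. A low box lies in $[a,e]$ and has $\theta_l\ge f_l$ by admissibility. In particular, $n$ is not low. Split the sum in Lemma 6 into three parts.

- If $l$ is not low, then $\theta_l=\theta^j_l$ or $V^\star_{l+1}\le\theta_l\le\theta^j_l$. So $\lambda_l(\theta_l)\le\lambda_l(\theta^j_l)$. Also $d_{1,l}(\theta)\le d_{1,l}(\theta^j)$. These boxes contribute at most $\Delta_1(\theta^j)\le4c_jd$, by (S2).
- If $l<b_j$ is low, then $\lambda_l(\theta_l)\le3c_j\,\mathbb P(X_l>\theta_l)$ by Lemma 7(c). The probability of stopping in $[a,e]$ is at most $d$, so these boxes contribute at most $3c_jd$.
- If $l=b_j$ is low, then (S1) and Lemma 7(b,c) give
$$\lambda_l(\theta_l)\le3c(l+1)\,\mathbb P(X_l\le V^\star_{l+1})\le12\,p_\varepsilon(l+1)\,d_{l,l+1}(\theta^\star)\le12\,p_\varepsilon(l)\le48c_j.$$
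This box contributes at most $48c_jd$. ∎

In every call to Solve, the thresholds $x_i$ are admissible, and $u$ is nonnegative and nonincreasing. Also $0\le\widehat g_i\le2(1-u_{i+1})^+$. If $i$ is the smallest index with $\widehat g_i>0$, then $\sum_l\widehat g_l\le u_{i+1}+2(1-u_{i+1})$. Therefore
$$\sum_{l=1}^n\widehat g_l\le2.\tag{1}$$

**Lemma 9 (Backward Sampling).** *Under winner feedback, a call to Solve can be simulated exactly by probes, with expected cost $O((j+1)^{10}\log^3(nT))$ on segment $I_j$.*

*Proof.* Call a value above its threshold an *exceedance*. We first show how to sample the index and value of the *last* exceedance of a fresh vector on an interval, for fixed admissible thresholds.

Keep an unresolved interval, initially the whole interval. If it has $q\ge1$ boxes, probe its last $\lceil q/2\rceil$ boxes. If the probe finds an exceedance at $i$, record it and keep only the unresolved boxes after $i$. Otherwise, remove the probed boxes. When no box is left, return the most recent record, or "none".

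Each probe at least halves $q$, so there are at most $1+\log_2n$ probes. No box is inspected twice, so all inspected values can be coupled with a single fresh vector. Every box after the returned one was inspected and found not to exceed its threshold. The output is therefore the last exceedance of that vector.

Now suppose Solve has computed $u_{e+1}$, with $e\in I_j$. Continue its recursion tentatively down to $a_j$ with all $\widehat W_i=0$. This defines admissible thresholds on $[a_j,e]$. Sample the last exceedance of $m_j$ independent vectors for these thresholds. If all return "none", the tentative values are final.

Otherwise, let $i^*$ be the largest returned index. If line 2 were run on these $m_j$ vectors, it would see no exceedance on $(i^*,e]$. It would thus use the tentative thresholds down to and including $i^*$. At $i^*$ it would see exactly the exceedances returned with that index. So $u_e,\dots,u_{i^*}$ are determined. The values at boxes before $i^*$ are independent of this information. We may therefore discard the other outputs and repeat from $e=i^*-1$ with fresh vectors, and the simulation is exact.

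The number of repetitions is at most one plus the number of exceedances seen by line 2 in $I_j$. An exceedance with $X\le h_i$ has $X>u_{i+1}+\delta_j$, so it adds at least $\delta_j/m_j$ to $\widehat g_i$. By (1), there are at most $2m_j/\delta_j$ of these. By Lemma 7(c), the expected number with $X>h_i$ is at most $m_j(j+3)$. By Lemma 8, the expected cost is at most
$$55c_j\cdot m_j(1+\log_2n)\left(1+\frac{2m_j}{\delta_j}+m_j(j+3)\right)=O\big(m_j^2(j+1)^2\log n\big),$$
where we used $c_j\le4$. Finally, $m_j=O((j+1)^4\log(nT))$. ∎

### C.3 Bounding the estimation error

**Lemma 10 (Uniform Concentration).** *With probability at least $1-\rho$, for every $j$, every suffix $S$ of $I_j$ and every nonnegative nonincreasing sequence $(v_i)$,*
$$\Big|\sum_{i\in S}\big(\widehat G_i(v_i)-G_i(v_i)\big)\Big|\le\eta_j\sum_{i\in S}G_i(v_i)+\eta_j.$$

*Proof.* Fix $j$ and write $\eta=\eta_j$, $N=N_j$. For $x\in[0,1]$, let $q_i(x)=\mathbb P(Y_i>x)$, and let $\widehat q_i(x)$ be its empirical version. Define
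$$Z(x)=\max_S\Big(\Big|\sum_{i\in S}(\widehat q_i(x)-q_i(x))\Big|-\eta\sum_{i\in S}q_i(x)\Big),$$
where $S$ ranges over the suffixes of $I_j$, including the empty one.

Since $e^y\le1+y+y^2$ for $|y|\le1$, a Bernoulli variable $\xi$ of mean $q$ satisfies $\mathbb Ee^{\pm\eta(\xi-q)}\le e^{\eta^2q}$. So for either sign,
$$\exp\Big(\eta N\Big[\pm\sum_{i\in S}(\widehat q_i(x)-q_i(x))-\eta\sum_{i\in S}q_i(x)\Big]\Big)$$
is a nonnegative supermartingale as the suffix grows, starting from $1$. Ville's inequality gives $\mathbb P(\eta NZ(x)>y)\le2e^{-y}$, and hence $\mathbb Ee^{\eta NZ(x)/2}\le3$.

Let $\bar Z=\int_0^1Z(x)\,dx$. By Jensen's inequality, $\mathbb Ee^{\eta N\bar Z/2}\le3$. Therefore $\mathbb P(\bar Z>\eta)\le3e^{-\eta^2N/2}\le\rho2^{-j-1}$.

We have $G_i(v_i)=\int_0^1q_i(x)\mathbf 1\{v_i\le x\}\,dx$, and likewise for $\widehat G_i$. For each $x$, the set $\{i\in S:v_i\le x\}$ is a suffix of $I_j$. Apply the definition of $Z(x)$ to this suffix and integrate over $x$. This gives the claim with $\bar Z$ in place of the last $\eta_j$. A union bound over $j$ finishes the proof. ∎

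**Lemma 11 (Consistency).** *With probability at least $1-\rho-1/T$, the following holds for every call to Solve in Algorithm 2. If $S\subseteq I_j$ is an interval and $u_{l+1}\ge f_l$ for all $l\in S$, then*
$$\sum_{l\in S}\mathbb E(X_l-u_{l+1}-\delta_j)^+-\delta_j\ \le\ \sum_{l\in S}\widehat g_l\ \le\ \sum_{l\in S}\Big[\mathbb E(X_l-u_{l+1})^++\delta_j\mathbb P(X_l>u_{l+1})\Big]+\delta_j.\tag{2}$$
*Here $u$ is held fixed in the expectations and probabilities.*

*Proof.* Write $G_l=G_l(u_{l+1})$ and $\widehat G_l=\widehat G_l(u_{l+1})$. Lemma 10 applies to the sequences of all calls at once. Together with (1), it gives $\sum_{l\in I_j}G_l\le(2+\eta_j)/(1-\eta_j)\le5$. An interval is a difference of two suffixes, so
$$\Big|\sum_{l\in S}(\widehat G_l-G_l)\Big|\le12\eta_j=\delta_j/2.$$
Under prefix feedback, $G_l=\mathbb E(X_l-u_{l+1})^+$, and (2) follows.

Under winner feedback, put $w=5c_j$ and $\beta=\delta_j/w$. Condition on everything before the call and on its steps at boxes after $l$. Then $\widehat W_l$ is an average of $m_j$ i.i.d. variables $\xi$, whose mean we denote by $W_l$. These variables vanish if $u_{l+1}<f_l$. Otherwise they lie in $[0,w]$, because $h_l-f_l\le w$. In either case, $\mathbb Ee^{\pm(\beta/w)(\xi-W_l)}\le e^{\beta^2W_l/w}$.

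Iterating this bound along $S$ and applying Markov's inequality gives
$$\mathbb P\Big(\Big|\sum_{l\in S}(\widehat W_l-W_l)\Big|>\beta\sum_{l\in S}W_l+\frac{\delta_j}2\Big)\le2\exp\Big(-\frac{m_j\delta_j^2}{2w^2}\Big)\le\frac2{(nT)^3}.$$
There are at most $n^2$ intervals and at most $1+J'\lceil\log_2(n+1)\rceil\le nT$ calls. So with probability at least $1-1/T$, none of these events occurs.

Let $v=u_{l+1}\ge f_l$. Then
$$G_l=\mathbb E\big[(X_l-v)^+\mathbf 1\{X_l>h_l\}\big],\qquad W_l=\mathbb E\big[(X_l-v)\mathbf 1\{v+\delta_j<X_l\le h_l\}\big].$$
Also $\beta W_l\le\delta_j\mathbb P(v+\delta_j<X_l\le h_l)$. Consequently,
$$G_l+(1-\beta)W_l\ge\mathbb E(X_l-v-\delta_j)^+,\qquad G_l+(1+\beta)W_l\le\mathbb E(X_l-v)^++\delta_j\mathbb P(X_l>v).$$
Summing over $S$ and adding the two errors of size $\delta_j/2$ proves (2). ∎

**Lemma 12 (Value Estimates).** *Let $p'=p_{\varepsilon/4}$. On the event of Lemma 11, for every call Solve$(s,z)$, every $i\in[n]$ and every policy $\theta$,*
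$$u_i\ge V^\star_i+z\,d_{i,s}(\theta)-\tfrac98\Delta_i(\theta)-\tfrac18p'(i),\tag{3}$$
$$u_i\le V^\star_i+z\,d_{i,s}(\theta^u)-\tfrac78\Delta_i(\theta^u)+\tfrac18p'(i).\tag{4}$$

*Proof.* We use backward induction on $i$, with the hypothesis that $u_{l+1}\ge f_l$ for all $l\ge i$. This holds for $i=n$, since $u_{n+1}=f_n=0$.

Telescoping $d_{i,l}(\theta)u_l$ over $l$ gives, for every $\theta$,
$$V_i(\theta)+z\,d_{i,s}(\theta)-u_i=\sum_{l\ge i}d_{i,l}(\theta)\Big(\mathbb E\big[(X_l-u_{l+1})\mathbf 1\{X_l>\theta_l\}\big]-\widehat g_l\Big).\tag{5}$$

Consider a segment $I_j$ that meets $[i,n]$, and let $a=\max\{i,a_j\}$. For $l\in[a,b_j]$, the term in parentheses is at most
$$\big[\mathbb E(X_l-u_{l+1}-\delta_j)^+-\widehat g_l\big]+\delta_j\mathbb P(X_l>\theta_l).$$
By (2), every partial sum of the square brackets starting at $a$ is at most $\delta_j$. The weights $d_{i,l}(\theta)$ are nonnegative and nonincreasing in $l$. Summation by parts therefore bounds the weighted sum of the brackets by $\delta_jd_{i,a}(\theta)$. In addition, $\sum_{l\ge a}d_{i,l}(\theta)\mathbb P(X_l>\theta_l)\le d_{i,a}(\theta)$. The segment thus contributes at most $2\delta_jd_{i,a}(\theta)$ to (5).

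For $\theta=\theta^u$, the term in parentheses equals $\mathbb E(X_l-u_{l+1})^+-\widehat g_l$. The same argument, using the upper bound in (2), shows that the segment contributes at least $-2\delta_jd_{i,a}(\theta^u)$.

By (S1) and Lemma 7(b),
$$2\delta_j\,d_{i,a}(\theta)\le\frac{p_\varepsilon(a)\,d_{i,a}(\theta)}{64(j+1)^2}\le\frac{p_\varepsilon(i)+\Delta_i(\theta)}{64(j+1)^2}.$$
The sum over $j$ is at most $(p_\varepsilon(i)+\Delta_i(\theta))/32\le(p'(i)+\Delta_i(\theta))/8$. Substituting this and $V_i(\theta)=V^\star_i-\Delta_i(\theta)$ into (5) proves (3) and (4) at $i$.

If $i>1$, then (3) with $\theta=\theta^\star$ and Lemma 7(a,c) give
$$u_i\ge V^\star_i-p'(i)/8\ge V^\star_i-c(i)/2\ge f_{i-1}.$$
This is the induction hypothesis at $i-1$. ∎
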